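# A Random-Walk Proof of the Approximation Theorem for the Metric Traveling Purchaser Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the traveling purchaser problem, a buyer tours some of $m$ markets in order to buy $n$ products. Ravi and Salman showed that, for metric travel costs, one can exceed a purchase budget by a factor of at most $1+\epsilon$ while approximating the travel cost within a poly-logarithmic factor. Their proof depends on group Steiner tree rounding, and through it on tree embeddings. We give a short, self-contained proof that uses neither. The edge values of a linear program define a random walk on the markets, and two elementary computations show that this walk reaches a cheap market for every product at small cost. The resulting algorithm is deterministic and has travel ratio $O((1+1/\epsilon)\log^2 m\log n)$. This gives their stated bound when $n$ is polynomial in $m$, and improves on what their argument yields for every $n$. We also give a short proof of their theorem on ring-star network design.

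## 1 Introduction

**Problem.** An instance of the traveling purchaser problem (TPP) [Ram 81] has a set $M$ of $m\ge 2$ markets, a home market $r\in M$, and $n\ge 2$ products. Product $i$ has price $d_{ij}\ge 0$ at market $j$. Travel between markets $u$ and $v$ costs $c_{uv}$. Throughout, $c$ is *metric*: it is nonnegative and symmetric, and it obeys the triangle inequality. A solution is a tour through $r$ and some other markets, with each product bought at a market on the tour. It has a *travel cost* and a *purchase cost*.

**Applications.** Besides procurement, the problem describes job scheduling on a machine with set-up costs [Ong 82]. It also describes the design of a network whose users attach to a backbone ring, which is the subject of Section 3.

**Hardness.** Set cover is a special case. The sets are markets at unit distance from one another, the elements are products, prices are zero or one, and the purchase budget is zero. Under a complexity assumption on SAT, Nelson [N 07] excludes any ratio for set cover that is poly-logarithmic in the number of sets alone. We therefore keep the dependence on $n$ explicit.

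**Related Work.** The main theorem of Ravi and Salman [RS 99, Theorem 1] gives purchase cost at most $1+\epsilon$ times the budget, with travel ratio $(1+1/\epsilon)\,O(\log^3 m\log\log m)$. They solve a cut relaxation and apply the filtering of Lin and Vitter [LV 92] to obtain one group of markets per product. They then call the group Steiner tree algorithm of Garg, Konjevod and Ravi [GKR 00]. With $n$ groups, that call loses a factor $O(\log^2 m\log\log m\,\log n)$. The printed ratio thus treats $\log n$ as $O(\log m)$.

Most of the difficulty lies inside that call. It requires a probabilistic embedding of the metric into trees [B 98], a dependent rounding on trees [GKR 00], and, for a deterministic result, a derandomization of both [CCGG 98]. The later embedding of [FRT 04] saves the $\log\log m$ factor but leaves these steps in place.

Three recent papers avoid the reduction to trees and obtain better group Steiner ratios than our method does. Chen and Zhu [CZ 26] encode recursive decompositions of tours in an auxiliary acyclic graph and round a flow in it. Hajiaghayi and Yun [HY 26] reach $O(\log m\log n)$ by compressing tours and sharing recursive calls. Belgi and Nutov [BN 26] reach $O(\log\min\{m,n\}\log n)$ by a search that revises its earlier choices. These proofs are considerably longer than ours. Belgi and Nutov also mention an unpublished $O(\log^3 n)$ algorithm based on local averaging, which we have not seen.

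**Our Results.** We prove the guarantee of Ravi and Salman for a new algorithm, with travel ratio $2(1+1/\epsilon)\lceil\log_2 m\rceil^2H_n$, where $H_n=1+\frac12+\dots+\frac1n$ (Theorem 1). The idea is to send each product along fractional routes with few edges, and to use the LP edge values as the weights of a random walk. The cost of the walk is then governed by the LP objective, and short routes force it to find each group often. We invoke no approximation algorithm or embedding theorem. Our relaxation differs from theirs, and we make no claim about the integrality gap of their TPP relaxation.

To our knowledge this rounding is new, but its ingredients are classical:

- The filtering is taken from [LV 92, RS 99].
- Lemma 1 is a standard trade of cost for depth; see [Z 97, DES 10]. Hop-bounded relaxations have been rounded by other means, for example in [CJ 24].
- Lemmas 2 and 3 rest on the return-time and escape-probability identities for electrical networks [DS 84, CRR+ 96], which we reprove. On trees, Lyons [L 92] related such walks to percolation, the type of process used in [GKR 00].
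- The last step is the method of pessimistic estimators [R 88].

For the ring-star problem we give a short proof of a guarantee that implies [RS 99, Theorem 4] (Theorem 2 and Corollary 2).

## 2 Bicriteria Traveling Purchaser Problem

Fix a purchase budget $D$ that some solution meets. Let $OPT$ be the least travel cost of such a solution. All data and parameters are rational. As in [RS 99], we use the framework of [MRS+ 98].

**Definition 1.** *A solution is $(a,b)$-approximate if its purchase cost is at most $aD$ and its travel cost is at most $b\cdot OPT$.*

We merge markets at distance zero, keeping the lowest price of each product. We may then assume that $c_{uv}>0$ for $u\ne v$.

### 2.1 Formulation

Let $h=\lceil\log_2 m\rceil$. An *edge* is an unordered pair of distinct markets. A *route* is a sequence of markets $(v_0,v_1,\dots,v_h)$ with $v_0=r$. Repetitions are allowed, and a step that stays in place uses no edge. The relaxation chooses a value $z_e\ge0$ for each edge $e$ and a probability distribution $\mu_i$ on routes for each product $i$:

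$$
\begin{aligned}
\min\quad &\sum_e c_ez_e\\
\text{s.t.}\quad &\sum_{i=1}^n \mathbb E_{\mu_i}\,[d_{i,v_h}]\le D, &&&& (1)\\
&\mathbb E_{\mu_i}[\text{number of steps along } e]\le z_e &&\text{for all } i,e. && (2)
\end{aligned}
$$

This can be written as a linear program of polynomial size. Form a network whose layer $0$ is $\{r\}$ and whose layers $1,\dots,h$ are copies of $M$, with all arcs from each layer to the next. A distribution on routes gives a unit flow from $r$ to the last layer. Conversely, every such flow decomposes into a distribution on routes. The left sides of (1) and (2) are linear in these flows.

Fix an optimal solution $(z,\mu)$, and let $Z$ be its value.

**Lemma 1.** *$Z\le h\cdot OPT$.*

*Proof.* Let $u_0=r,u_1,\dots,u_{k-1}$ be the markets of an optimal tour in order, so that $k\le 2^h$. For $1\le a<k$, make $u_{a-2^s}$ the parent of $u_a$, where $2^s$ is the largest power of two dividing $a$. Passing to the parent erases a one from the binary expansion of the index. We therefore get a tree rooted at $r$ of depth at most $h$.

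For each $s\in\{0,\dots,h-1\}$, the tree edges with that value of $s$ shortcut edge-disjoint segments of the tour. Hence the tree costs at most $h\cdot OPT$. Give its edges value one. Route each product along the tree to the market where the optimal solution buys it, and let the route stay there. This satisfies (1) and (2). ∎

### 2.2 Filtering

Fix $\epsilon>0$ and put $\theta=\epsilon/(1+\epsilon)$. For each product define

$$D_i=\mathbb E_{\mu_i}[d_{i,v_h}],\qquad G_i=\{j\in M: d_{ij}\le(1+\epsilon)D_i\}.$$

By Markov's inequality, a route drawn from $\mu_i$ ends in the *group* $G_i$ with probability at least $\theta$. (If $D_i=0$, the probability is one.) By (1), a tour that meets every group can buy all products for at most $(1+\epsilon)D$. It remains to find a short tour of this kind. If every group contains $r$, the purchaser stays at home, so assume otherwise.

### 2.3 Rounding by a Random Walk

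By optimality, each edge with $z_e>0$ lies on a route of positive probability. These edges therefore form a connected graph containing $r$. We work in this graph from now on.

Consider the random walk that moves from $v$ to a neighbor $u$ with probability proportional to $z_{vu}$. Write $\mathbb E_v$ for the expectation over this single step $u$, and put $W=\sum_u z_{ru}>0$.

Let $\psi(v)$ be the expected travel cost of the walk from $v$ until it reaches $r$. For each group $G_i$ not containing $r$, let $g_i(v)$ be the probability that the walk from $v$ reaches $r$ before $G_i$. Thus $\psi(r)=0$, $g_i(r)=1$, and $g_i=0$ on $G_i$. Conditioning on the first step gives

$$\psi(v)=\mathbb E_v[c_{vu}+\psi(u)]\qquad (v\ne r),\tag{3}$$

$$g_i(v)=\mathbb E_v[g_i(u)]\qquad (v\notin G_i\cup\{r\}).\tag{4}$$

Since the graph is connected, these linear systems have unique solutions, which can be computed in polynomial time.

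An *excursion* is the walk from $r$ until its first return to $r$. The next two lemmas give its expected cost and bound its probability of meeting a group.

**Lemma 2.** *$\mathbb E_r[c_{ru}+\psi(u)]=2Z/W$.*

*Proof.* Because $z_{vu}=z_{uv}$, the terms in $\psi$ cancel in the sum

$$\sum_v\sum_u z_{vu}\bigl(c_{vu}+\psi(u)-\psi(v)\bigr),$$

which therefore equals $2Z$. By (3), the inner sum is zero for $v\ne r$. For $v=r$ it is $W\,\mathbb E_r[c_{ru}+\psi(u)]$. ∎

**Lemma 3.** *If $r\notin G_i$, then $\mathbb E_r[1-g_i(u)]\ge \theta/(hW)$.*

*Proof.* Write $g=g_i$. Then

$$\sum_{\{u,v\}} z_{uv}\bigl(g(v)-g(u)\bigr)^2=\sum_v g(v)\sum_u z_{vu}\bigl(g(v)-g(u)\bigr)=W\,\mathbb E_r[1-g(u)].$$

For the second equality, note that each $v\ne r$ has either $g(v)=0$ or, by (4), a vanishing inner sum. By (2), the left side is at least

$$\mathbb E_{\mu_i}\Bigl[\sum_{t=1}^h\bigl(g(v_{t-1})-g(v_t)\bigr)^2\Bigr].$$

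If the route ends in $G_i$, its $h$ differences add up to one. By the Cauchy–Schwarz inequality, their squares then add up to at least $1/h$. This happens with probability at least $\theta$. ∎

These lemmas already show why the method works. Taking $\lceil (hW/\theta)\ln 4n\rceil$ independent excursions meets all groups with probability at least $3/4$. Each costs $2Z/W$ in expectation, so $W$ cancels from the total.

To obtain a deterministic algorithm, we steer the walk by a potential. Let $H:[0,\infty)\to\mathbb R$ be the continuous function with $H(0)=0$ and slope $1/k$ on $[k-1,k]$ for $k=1,2,\dots$. It is increasing and concave, and $H(k)=H_k$. For a set $U$ of products whose groups avoid $r$, define

$$\Phi_U(v)=\psi(v)+K\cdot H\Bigl(\sum_{i\in U}g_i(v)\Bigr),\qquad K=\frac{2hZ}{\theta}.$$

The algorithm is as follows.

1. Start at $v=r$, with $U=\{i: r\notin G_i\}$.
2. While $U\ne\emptyset$, move to a neighbor $u$ of $v$ that minimizes $c_{vu}+\Phi_U(u)$. Set $v=u$, and delete from $U$ every $i$ with $v\in G_i$.
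3. Return directly to $r$ and shortcut repeated markets. Buy each product at a visited market of its group.

**Lemma 4.** *The algorithm makes at most $mn$ moves in Step 2, and its tour costs at most $KH_n$.*

*Proof.* Before each move, $U$ is nonempty and $v$ lies in no group $G_i$ with $i\in U$. We claim that

$$\mathbb E_v[c_{vu}+\Phi_U(u)]\le\Phi_U(v).\tag{5}$$

For $v\ne r$, this follows from (3), (4) and Jensen's inequality. For $v=r$, let $k=|U|$. Concavity gives $H(s)\le H_k-(k-s)/k$ for all $s\ge0$. Apply this with $s=\sum_{i\in U}g_i(u)$. By Lemmas 2 and 3, the left side of (5) is at most

$$\frac{2Z}{W}+KH_k-\frac{K\theta}{hW}=KH_k=\Phi_U(r),$$

as claimed.

By (5), each move lowers the potential by at least the cost of the move. The deletions from $U$ leave the potential unchanged, because $g_i(v)=0$ for $v\in G_i$. The potential starts at no more than $KH_n$. It ends at $\psi(v)$, which is at least $c_{vr}$ by the triangle inequality and so pays for the trip home.

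Every move has positive cost, so $\Phi_U$ strictly decreases, and no market recurs, while $U$ is unchanged. Hence $U$ shrinks at least once in every $m$ moves. ∎

The tour meets every group, so its purchase cost is at most $(1+\epsilon)D$. By Lemmas 1 and 4, its travel cost is at most $2h^2H_n\,OPT/\theta$. This proves the main theorem.

**Theorem 1.** *For the bicriteria TPP with metric travel costs and any $\epsilon>0$, a deterministic polynomial-time algorithm finds a*

$$\Bigl(1+\epsilon,\ \ 2\bigl(1+\tfrac1\epsilon\bigr)\lceil\log_2 m\rceil^2H_n\Bigr)\text{-approximate}$$

*solution. In particular, the travel ratio is $(1+\frac1\epsilon)\,O(\log^3m)$ when $n$ is polynomial in $m$.*

**Corollary 1.** *For metric travel costs and any $\epsilon>0$, the sum of the travel and purchase costs can be approximated in deterministic polynomial time within a factor $\max\{1+\epsilon,\ 2(1+\frac1\epsilon)\lceil\log_2 m\rceil^2H_n\}$.*

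*Proof.* Drop (1) and minimize $Z/h+\sum_iD_i$ instead, where $Z=\sum_e c_ez_e$. By the construction in Lemma 1, the minimum is at most the optimal total cost. The same rounding pays at most $(1+\epsilon)\sum_iD_i$ for purchases and at most $(2h^2H_n/\theta)(Z/h)$ for travel. ∎

## 3 Network Design with Proportional Cost Metrics

In the ring-star problem, one set $V$ with a metric $d$ serves as both the markets and the products. A ring through a root $r$ costs $\rho\ge1$ times its length. Each node pays its distance to the ring, and the sum of these distances is the *access cost*, which takes the place of the purchase cost. If no root is prescribed, we try every node.

Here we keep the relaxation of [RS 99]. Let $\delta(S)$ be the set of edges with exactly one end in $S$. Over $x,z\ge 0$, minimize $Z=\sum_e d_ez_e$ subject to

$$\sum_{i,j}d_{ij}x_{ij}\le D,\qquad \sum_jx_{ij}=1\quad(i\in V),$$

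$$z(\delta(S))+2\sum_{j\notin S}x_{ij}\ge2\qquad(i\in V,\ S\subseteq V\setminus\{r\}).\tag{6}$$

A ring that serves $i$ inside $S$ crosses $\delta(S)$ at least twice. Hence $\rho Z$ is at most the optimal ring cost. For each $i$, the constraints (6) can be separated by a minimum cut between $r$ and a new node joined to each $j$ with capacity $2x_{ij}$. The program is therefore solvable in polynomial time.

Ravi and Salman round it by contracting balls, building a tour in the contracted graph, and charging the expansion of the balls to moats around their centers. We use a spanning tree of the centers directly. The selection rule is the usual one from facility location [CGTS 02]. Linking the centers to a comparison solution is an idea familiar from connected facility location [SK 04]. See [EGRS 10] for a different approach to such problems, by sampling.

Fix $\beta>1$, and let $D_i=\sum_jd_{ij}x_{ij}$ in an optimal LP solution.

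1. Start with $P=\{r\}$. Scan the other nodes in nondecreasing order of $D_i$, and add $i$ to $P$ if $d(i,P)>2\beta D_i$.
2. Find a minimum spanning tree on $P$, of length $L$. Double it and shortcut it to a ring.

The access cost is at most $2\beta\sum_iD_i\le2\beta D$ by Step 1. To bound $L$ we use a standard fact [GB 93, AKR 95], on which [RS 99] also relies. We include its proof.

**Lemma 5.** *Suppose $y\ge0$ satisfies $y(\delta(S))\ge2$ for every $S\subseteq V\setminus\{r\}$ that meets $P$. Then $L\le\sum_ed_ey_e$.*

*Proof.* For $t\ge0$, join two nodes of $P$ if their distance is at most $2t$. Let $\kappa(t)$ be the number of components. Kruskal's algorithm shows that $L=\int_0^\infty2(\kappa(t)-1)\,dt$. The sets $S_C=\{v:d(v,C)\le t\}$, one for each component $C$, are disjoint, and only one contains $r$. Hence

$$L\le\int_0^\infty\sum_Cy(\delta(S_C))\,dt.$$

Consider an edge $uv$. Put $a=d(u,P)$, $b=d(v,P)$ and $\tau=(a+b+d_{uv})/2\ge\max\{a,b\}$. Node $u$ belongs to none of the sets before time $a$, and $v$ to none before time $b$. From time $\tau$ on, both belong to the same set. The coefficient of $y_{uv}$ in the integral is thus at most $(\tau-a)+(\tau-b)=d_{uv}$. ∎

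**Lemma 6.** *$L\le\frac{\beta}{\beta-1}Z$.*

*Proof.* Let $A=\sum_{i\in P\setminus\{r\}}D_i$. Obtain $y$ from $z$ by adding $2x_{ij}$ to edge $ij$, for every $i\in P\setminus\{r\}$ and $j\ne i$. If $S$ contains such a node $i$ and avoids $r$, then (6) gives $y(\delta(S))\ge2$. By Lemma 5, $L\le Z+2A$.

Each $i\in P\setminus\{r\}$ is at distance more than $2\beta D_i$ from every other $j\in P$. If $j$ entered $P$ earlier, this is the selection rule. If $j$ entered later, then $d_{ij}>2\beta D_j\ge2\beta D_i$. Root the spanning tree at $r$ and sum over the edges from nodes to their parents. This gives $L\ge2\beta A$, and so $L\le Z+L/\beta$. ∎

The ring costs at most $2\rho L$, which gives the following result.

**Theorem 2.** *For any $\beta>1$ and $\rho\ge1$, the algorithm finds a $\bigl(2\beta,\frac{2\beta}{\beta-1}\bigr)$-approximate solution to the bicriteria ring-star problem in polynomial time.*

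Given $\alpha>1$ and $\epsilon>0$, take $\beta=\alpha(1+\epsilon)$. The access factor is $2\alpha(1+\epsilon)$, and the ring factor satisfies

$$\frac{2\beta}{\beta-1}<2\Bigl(1+\frac1\epsilon\Bigr)\le\max\Bigl\{2,\frac{\alpha}{\alpha-1}\Bigr\}\Bigl(1+\frac1\epsilon\Bigr).$$

This recovers the guarantee of [RS 99, Theorem 4] for all values of its parameters. For the sum of the two costs, drop the budget, minimize $\rho Z+\sum_iD_i$, and take $\beta=2$. Both factors become $4$, where [RS 99] obtained $3+2\sqrt2$.

**Corollary 2.** *For any $\rho\ge1$, the sum of the ring and access costs can be approximated within a factor $4$ in polynomial time.*
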